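# Hazard Estimation with Left-Truncated Data when Entry and Dropout Are Linked Only through the Duration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard hazard estimators for left-truncated and right-censored data require that entry and dropout are uninformative about the duration. We let both depend on the duration in an unspecified way, and assume instead that the time from entry to dropout is independent of the entry age given the duration. We prove that the post-entry hazard rate of every entry cohort, and the dropout mechanism, are then identified. This requires regularity conditions, entry ages and follow-up that cover the age range, and either a finite age horizon or a diverging hazard. It requires no copula, covariate or completeness condition. For a finite horizon and Hölder smoothness β ≥ 1, we construct a kernel estimator with strong uniform rate $(\log n/n)^{\beta/(2\beta+3)}$ and show that this rate is minimax. For β > 1, an undersmoothed version is asymptotically normal.

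*Keywords.* hazard rate, dependent truncation, dependent censoring, identification, kernel smoothing, minimax rate

## 1 Introduction and Summary

Weißbach, Poniatowski and Krämer (2012) estimate a hazard rate from left-truncated and right-censored durations by smoothing the estimator of Turnbull (1976), and apply the method to credit ratings. They assume that duration, entry age and censoring age are independent. Their application shows why one would like to do without this. The late entrants are debtors who have just changed their rating, and censoring is partly due to redemptions and mergers. Both may carry information about the next transition.

Without further structure, dependent censoring destroys identification (Tsiatis 1975). The usual remedies specify a copula or a copula family (Zheng and Klein 1995; Czado and Van Keilegom 2023; Tedesco 2026), use regressors with a prescribed effect (Heckman and Honoré 1989), or settle for bounds (Peterson 1976; Willems et al. 2025). Copulas are also used for dependent truncation (Chaieb et al. 2006). Wang et al. (2024) treat both kinds of dependence, provided that observed covariates explain them.

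The present paper leaves both the law of entry age and duration, and the law of the dropout time given the duration, nonparametric. It excludes only the third link: given the duration, the time from entry to dropout must not depend on the entry age. The results are as follows.

* The joint law of entry age and duration, and the dropout hazard, are identified under the support, regularity and tail conditions of Section 2 (Theorem 1). The censored data thus determine everything that uncensored data would.
* For a finite age horizon and smooth, positive model components, every sufficiently small smooth perturbation of the observed law again comes from such a model (Corollary 3). Locally, the exclusion places no restriction on the data.
* For a finite horizon, Hölder smoothness β ≥ 1 and a density bounded away from zero, an explicit estimator converges uniformly at the rate $(\log n/n)^{\beta/(2\beta+3)}$ (Theorem 4). No estimator has a better rate (Theorem 5).

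The closest earlier idea is the instrument, or shadow variable, for nonignorable missing data (d'Haultfœuille 2010; Miao and Tchetgen Tchetgen 2016). Our exclusion is of that type. Nonparametric identification there rests on a completeness condition, which postulates that an integral operator is injective. Here uniqueness can be proved, because nobody enters after the event. This makes the integral equation triangular, and the classical device of differentiating a Volterra equation applies.

Late entrants also resemble the refreshment samples of Hirano et al. (2001). Those must be representative, whereas our entrants may be selected on the duration itself. We are not aware of published identification results or rates for the present model.

## 2 Identifying the hazard rate

Let $L$ be the age of a debt at entry into the study, $T$ its age at the event, and $D$ the time from entry to dropout. Ages range up to $\omega\le\infty$. If $\omega$ is a finite horizon, durations are stopped there, and $T=\omega$ means that no event occurred earlier. All probabilities refer to units in the sample, so that $0\le L<T\le\omega$. We observe $n$ independent copies of

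$$U=\min(T-L,D),\qquad X=L+U,\qquad \delta=\mathbb 1_{\{T-L\le D\}}.$$

Put $\Delta=\{(t,u):0\le u\le t<\omega\}$. The values of a function at $t=\omega$ are treated as a separate function of its other argument. Continuity and smoothness are required separately for $t<\omega$ and for $t=\omega$, never across the two. For some $M<\infty$ we assume the following.

**(A1)** Given $T$, the variables $D$ and $L$ are independent, and
$$P(D>u\mid T=t)=B(t,u):=\exp\Big(-\int_0^u c(t,v)\,dv\Big),\qquad 0\le u\le t.$$
The dropout hazard $c$ is continuous, $0\le c\le M$, and $B\ge 1/M$.

**(A2)** $L$ has a density $g$ that is positive on $(0,\omega)$. Given $L=l$, the duration has a hazard rate $\lambda(l,t)>0$ for $l\le t<\omega$. Both $\lambda$ and $\partial_l\lambda$ are continuous, and $|\partial_l\lambda|\le M\lambda$.

**(A3)** One of the following holds:

* (a) $\omega<\infty$ and $1/M\le\lambda\le M$;
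* (b) $P(T<\omega)=1$ and $\inf_{l\le t}\lambda(l,t)\to\infty$ as $t\uparrow\omega$.

In case (a), the independence in (A1) refers to the stopped duration. Case (b) covers Gompertz hazards, for example. Under independent truncation $\lambda$ does not depend on $l$. Here it may contain vintage and calendar effects, or selection at entry. The hazard of the untruncated cohort is $\lambda(0,\cdot)$. Nothing is claimed about a cohort before its entry.

The independence in (A1) holds if $D$ is independent of $(L,T)$. It also holds if, in the population, $L$ is independent of the pair $(T,D)$ and units are sampled with any probability depending on $(L,T)$. It fails if dropout is driven directly by the entry age.

Let $\nu$ be Lebesgue measure on $[0,\omega)$, plus a unit mass at $\omega$ in case (a). Let $p(l,t)$ be the density of $(L,T)$ with respect to $dl\,\nu(dt)$. The observed events and dropouts then have the subdensities

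$$q_1(t,u)=p(t-u,t)B(t,u),\qquad q_0(x,u)=\int_{(x,\omega]}p(x-u,t)\,c(t,u)B(t,u)\,\nu(dt), \tag{1}$$

with respect to $\nu(dt)\,du$ and $dx\,du$. Once $c$ is known, the hazard follows from

$$p(l,t)=q_1(t,t-l)\exp\Big(\int_0^{t-l}c(t,v)\,dv\Big),\qquad \lambda(l,t)=\frac{p(l,t)}{\int_{(t,\omega]}p(l,s)\,\nu(ds)}. \tag{2}$$

Write $\partial_1,\partial_2$ for the derivatives in age and in follow-up time, and suppose that $p$ is differentiable in $l$. Differentiate $q_0$ in $x$ and eliminate $p$ by (2). This gives

$$q_1(x,u)\,c(x,u)=-\partial_1q_0(x,u)-J(x,u), \tag{3}$$

where

$$J(x,u)=\int_{(x,\omega]}(\partial_2q_1+q_1c)(t,u+t-x)\;c(t,u)\,\exp\Big(\int_u^{u+t-x}c(t,v)\,dv\Big)\,\nu(dt).$$

In case (a), letting $x\uparrow\omega$ in (1) also gives

$$c(\omega,u)=q_0(\omega-,u)/q_1(\omega,u). \tag{4}$$

Equation (3) compares neighboring entry cohorts at the same follow-up time. The slightly older cohort no longer contains the units with duration $x$, and their share of the dropouts is the left-hand side. The term $J$ corrects for all other differences between the cohorts. It involves $c(t,\cdot)$ only for $t>x$, so (3) can be solved backwards in age.

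**Theorem 1.** *Two models that satisfy (A1)–(A3) and yield the same law of $(X,U,\delta)$ have the same $\lambda$, the same $c$ and the same law of $(L,T)$.*

The proof, in Appendix A, first shows that the dropout hazards agree at the upper end of the age range. Gronwall's inequality then carries the agreement down to age zero.

Theorem 1 remains true under additional censoring, such as the end of the study, if three conditions hold. That censoring is recorded as such, it is independent of $(T,D)$ given $L$, and it leaves every cohort a positive chance of follow-up to each age below $\omega$. The cause-specific hazards of event and dropout given $L$ are then unchanged, and together with $g$ they determine (1). The next section assumes that there is no such additional censoring.

## 3 Estimating the hazard rate

From now on we take case (a) with $\omega=1$. For $\beta\ge1$, let $C^\beta$ be the Hölder space with $\lceil\beta\rceil-1$ derivatives, so that $\beta=1$ means Lipschitz-continuity. The class $\mathcal M(\beta,M)$ consists of the models with the conditional independence of (A1) and the following two properties.

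**(B1)** The $C^\beta$-norms of $p$, $\partial_lp$ and $c$ are at most $M$.

**(B2)** $p\ge1/M$, also at $t=1$.

These models satisfy (A1)–(A3) with a larger constant.

We first examine how (2)–(4) respond to errors in $q=(q_0,q_1)$. Call $\hat q=(\hat q_0,\hat q_1)$ *admissible* if $\hat q_0$, $\partial_1\hat q_0$, $\hat q_1$ and $\partial_2\hat q_1$ are uniformly continuous. With $\|\cdot\|$ the supremum norm, put

$$\eta=\|\hat q_0-q_0\|+\|\hat q_1-q_1\|,\qquad \varepsilon=\eta+\|\partial_1(\hat q_0-q_0)\|+\|\partial_2(\hat q_1-q_1)\|,$$

$$N(t,v)=\int_0^v\frac{\partial_1(\hat q_0-q_0)(t,u)}{q_1(t,u)}\,du,\qquad (t,v)\in\Delta .$$

**Lemma 2.** *There are $\varepsilon_0>0$ and $C<\infty$, depending only on $M$, with the following property. Let $q$ come from a model in $\mathcal M(1,M)$, and let $\hat q$ be admissible with $\varepsilon\le\varepsilon_0$. Then (3) and (4), with $\hat q$ in place of $q$, have a unique bounded continuous solution $\hat c$, and $\|\hat c-c\|\le C\varepsilon$. The function $\hat\lambda$ obtained from (2) satisfies*

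$$\sup_{0\le l\le t<1}\Big|\frac{\hat\lambda(l,t)}{\lambda(l,t)}-1+N(t,t-l)\Big|\le C(\eta+\varepsilon^2). \tag{5}$$

In (5), the errors in the derivatives matter to first order only through the integral $N$. This averaging over follow-up time is what yields the optimal rate. The existence statement also has the following consequence.

**Corollary 3.** *Let $q$ come from a model in $\mathcal M(1,M)$ with $c\ge1/M$. Every probability law of $(X,U,\delta)$ with admissible subdensities and sufficiently small $\varepsilon$ is generated by exactly one pair $(p,c)$ satisfying (A1)–(A3) for some constant.*

Both results are proved in Appendix B. By the corollary, small smooth violations of the exclusion in (A1) cannot be detected. Like conditionally independent censoring, it has to be justified from the subject matter.

To estimate $q$ up to the boundary, fix an integer $r\ge\beta$ and a smooth probability density $w$ with compact support in the interior of $\Delta$. Let $(P_j)$ be an orthonormal basis in $L^2(w)$ of the polynomials of degree at most $r$. Define

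$$K(z,y)=w(y)\sum_jP_j(z)P_j(y),\qquad K_h(z,z')=h^{-2}K\Big(z,\;z+\frac{z'-z}{h}\Big).$$

Let $K^{(1)}_h$ be the same construction on $[0,1]$, with factor $h^{-1}$. For $z\in\Delta$ and $j=0,1$ put

$$\hat q_j(z)=\frac1n\sum_{i=1}^n\mathbb 1_{\{\delta_i=j,\,X_i<1\}}K_h\big(z,(X_i,U_i)\big),\qquad \hat q_1(1,u)=\frac1n\sum_{i=1}^n\mathbb 1_{\{X_i=1\}}K_h^{(1)}(u,U_i). \tag{6}$$

The estimator $\lambda_{n,h}$ inserts (6) into (4), solves (3) backwards from age 1, and applies (2). It is set to zero if $\hat q_1$ is not bounded below by a positive number, or if there is no bounded continuous solution.

**Theorem 4.** *Let $\beta\ge1$.*

*(i) There are $C$, $h_0>0$ and $n_0$, depending only on $\beta$, $M$ and the kernels, such that the following holds for all $n\ge n_0$ and all models in $\mathcal M(\beta,M)$. With probability at least $1-n^{-2}$, simultaneously for all $h\in[(\log n/n)^{1/5},h_0]$,*

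$$\sup_{0\le l\le t<1}|\lambda_{n,h}(l,t)-\lambda(l,t)|\le C\Big(h^\beta+\sqrt{\frac{\log n}{nh^3}}\Big).$$

*In particular, for $h_n=(\log n/n)^{1/(2\beta+3)}$,*

$$P\Big\{\limsup_{n\to\infty}\frac{\|\lambda_{n,h_n}-\lambda\|}{(\log n/n)^{\beta/(2\beta+3)}}\le 2C\Big\}=1 .$$

*(ii) Let $\beta>1$, and let $h$ be deterministic with $nh^{2\beta+3}\to0$ and $nh^5/(\log n)^2\to\infty$. For every model in $\mathcal M(\beta,M)$ and $0\le l<t<1$,*

$$\sqrt{nh^3}\,\big(\lambda_{n,h}(l,t)-\lambda(l,t)\big)\xrightarrow{d}\mathcal N\Big(0,\;\lambda(l,t)^2\int_0^{t-l}\kappa(t,u)\,\frac{q_0(t,u)}{q_1(t,u)^2}\,du\Big),$$

*where $\kappa(z)=\int\big(\int\partial_{y_1}K(z,y)\,dy_2\big)^2dy_1$.*

The proof is in Appendix C. Part (i) is uniform in the bandwidth, in the sense of Einmahl and Mason (2005). It therefore covers any data-dependent global bandwidth in the stated range, for instance one computed from nearest neighbor distances. Substituting (6) and $\lambda_{n,h}$ estimates the variance in (ii) consistently, which gives confidence intervals whenever that variance is positive.

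The rate is slower than the usual bivariate rate $(\log n/n)^{\beta/(2\beta+2)}$. The loss cannot be avoided, even if only the untruncated cohort is of interest.

**Theorem 5.** *Let $\beta\ge1$ and $M\ge M_0(\beta)$. There is $a_0>0$ such that, for all large $n$ and every estimator $\tilde\lambda_n$,*

$$\sup_{\mathcal M(\beta,M)}P\Big\{\sup_{1/4\le t\le3/4}|\tilde\lambda_n(t)-\lambda(0,t)|\ge a_0\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+3)}\Big\}\ge\frac12 .$$

The proof, in Appendix D, hides a bump in the hazard by a matching bump in the dropout rate. Essentially only the primitive of the bump remains visible.

## 4 A worked example

We illustrate the correction in closed form. For $t\le1$, including the atom, let

$$p(l,t)=\alpha\{1+l(1-t)\},\qquad B(t,u)=1-3u(1-t),$$

where $\alpha$ normalizes $p$. Late entrants are selected towards short durations, and debtors with short durations drop out faster. For every $\beta$, the model lies in $\mathcal M(\beta,M)$ for some $M$.

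The untruncated cohort has the increasing hazard $\lambda(0,t)=1/(2-t)$. An analysis that stratifies by entry age, but treats dropout as independent, estimates the ratio of event density to risk set. For this cohort the ratio is

$$\frac{1-3t(1-t)}{2-t-\tfrac32t(1-t)^2}.$$

| Age | $0$ | $1/2$ | $1-$ |
|---|---|---|---|
| True hazard | $1/2$ | $2/3$ | $1$ |
| Events over risk set | $1/2$ | $4/21$ | $1$ |

The standard analysis thus finds a deep trough where none exists. The dropouts contain the information needed to remove it. With $l=x-u$,

$$q_0(x,u)=\alpha\{\tfrac32(1-x)^2+l(1-x)^3\},\qquad J(x,u)=-\alpha(1-x)^3 .$$

The right-hand side of (3) is therefore $3\alpha(1-x)\{1+l(1-x)\}$. Dividing by $q_1$ returns $c(x,u)=3(1-x)/B(x,u)$, and (2) returns the true hazard.

## A Proof of Theorem 1

Mark the second model by a tilde and take a common $M$. The observed law determines $g$ and $\omega$. It also determines the case in (A3), since (a) holds exactly when $P(X=\omega)>0$. We condition on $L$, which amounts to replacing $g$ by 1. Then

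$$p(l,t)=\lambda(l,t)\exp\Big(-\int_l^t\lambda(l,y)\,dy\Big),$$

without the first factor at the atom. For $t<\omega$, the score $s=\partial_l\log p$ is

$$s(l,t)=\partial_l\log\lambda(l,t)+\lambda(l,l)-\int_l^t\partial_l\lambda(l,y)\,dy .$$

Fix $(x,u)\in\Delta$, and put $l=x-u$ and $H(t)=\int_x^t\lambda(l,y)\,dy$. By (A2),

$$|s(l,t)-s(l,x)|\le2M+MH(t),\qquad x\le t<\omega. \tag{7}$$

For $l'$ close to $l$, the ratio $\lambda(l',t)/\lambda(l,t)$ lies in $[1/2,2]$. Hence $p(l',t)$ and $|\partial_lp(l',t)|$ are dominated by a multiple of the integrable function $\lambda(l,t)(1+H)e^{-H/2}$. It follows that $q_0$ is continuous and may be differentiated in $x$ under the integral. By continuity, the two models have the same $q_0$ and $q_1$ everywhere.

Write $m(t)=p(l,t)B(t,u)$. Inside the integrals below, $c$ stands for $c(t,u)$ and $s$ for $s(l,t)$. Then

$$q_0(x,u)=\int_{(x,\omega]} mc\,d\nu,\qquad \partial_1q_0(x,u)=-q_1(x,u)c(x,u)+\int_{(x,\omega]} mcs\,d\nu .$$

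Subtract the second identity for the two models. By the first identity, any common constant may be subtracted from $s$ and $\tilde s$. With $\sigma=s(l,x)$ we get

$$q_1(x,u)\,(\tilde c-c)(x,u)=\int_{(x,\omega]}\{\tilde m\tilde c(\tilde s-\sigma)-mc(s-\sigma)\}\,d\nu. \tag{8}$$

Let $e(t)=\sup_{v\le t}|\tilde c(t,v)-c(t,v)|\le M$. In case (a), equation (4) gives $e(\omega)=0$. By (2),

$$m(t)=q_1(t,t-l)\exp\Big(\int_u^{u+t-x}c(t,v)\,dv\Big),\qquad s(l,t)=-(\partial_2\log q_1+c)(t,t-l).$$

Since $q_1$ is common to both models,

$$|\tilde s-s|\le e(t),\qquad |\tilde m-m|\le(m+\tilde m)(t-x)e(t).$$

The integrand in (8) is thus bounded in absolute value by

$$C(m+\tilde m)(1+t-x)(1+|s-\sigma|)\,e(t),$$

where $C$ depends only on $M$. In particular, the atom contributes nothing.

We bound $|s-\sigma|$ by (7) where it multiplies $m$. Where it multiplies $\tilde m$, we use $|s-\sigma|\le4M+M\tilde H$, which follows from (7) for the second model and $|\tilde s-s|\le M$. Moreover, $B\ge1/M$ gives

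$$\frac{m(t)}{q_1(x,u)}\le M\,\frac{\lambda(l,t)}{\lambda(l,x)}\,e^{-H(t)},$$

and likewise for $\tilde m$. Therefore

$$|\tilde c-c|(x,u)\le C_1\int_x^\omega(k+\tilde k)(t)\,e(t)\,dt,\qquad k(t)=\frac{\lambda(l,t)}{\lambda(l,x)}\,e^{-H(t)}(1+H(t))(1+t-x), \tag{9}$$

with $C_1$ depending only on $M$.

In case (a), $k$ and $\tilde k$ are uniformly bounded. Hence $e(x)\le C\int_x^\omega e(t)\,dt$, and $e\equiv0$ by Gronwall's inequality.

In case (b), take $A>\max(1,10C_1)$, and choose $x_0<\omega$ such that both hazards are at least $A$ at all ages from $x_0$ on. For $x\ge x_0$ we have $t-x\le H(t)$, so that

$$\int_x^\omega k(t)\,dt\le A^{-1}\int_0^\infty(1+y)^2e^{-y}\,dy=5/A .$$

The same holds for $\tilde k$. By (9), $\sup_{t\ge x_0}e(t)\le(10C_1/A)\sup_{t\ge x_0}e(t)$, so $e$ vanishes on $[x_0,\omega)$. For $l\le x\le t\le x_0$, the functions $k$ and $\tilde k$ are bounded by compactness. Gronwall's inequality again gives $e\equiv0$.

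Thus $\tilde c=c$, and (2) yields $\tilde p=p$ and $\tilde\lambda=\lambda$. □

## B Proof of Lemma 2 and Corollary 3

Constants depend only on $M$. The functions $q_1$, $\partial_2q_1$ and $c$ are bounded and Lipschitz, and $q_1\ge e^{-M}/M$. For small $\varepsilon_0$, $\hat q_1$ is also bounded away from zero. The proof of the lemma has three steps.

*Step 1: Existence.* Equation (4) defines $\hat c(1,\cdot)$, and $\|\hat c(1,\cdot)-c(1,\cdot)\|\le C\eta$. Keep these values at the atom fixed. For a bounded continuous $f$ on $\Delta$, let $\Phi(f)$ be the right-hand side of (3), computed from $\hat q$ and $f$, divided by $\hat q_1$. Then $\|\Phi(c)-c\|\le C\varepsilon$. If $f_1$ and $f_2$ are within distance 1 of $c$, then

$$|\Phi(f_1)-\Phi(f_2)|(x,u)\le C\int_x^1\sup_v|f_1-f_2|(t,v)\,dt .$$

As long as the iterates stay in this ball, induction gives

$$|\Phi^{j+1}(c)-\Phi^j(c)|(x,u)\le C\varepsilon\, C^j(1-x)^j/j! .$$

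If $Ce^C\varepsilon_0\le1$, they never leave it. They converge uniformly to a solution $\hat c$ with $\|\hat c-c\|\le Ce^C\varepsilon$. The Lipschitz estimate holds on every bounded set with some constant, so Gronwall's inequality gives uniqueness.

*Step 2: Expansion of the cumulative dropout hazard.* On $\Delta$ let $\phi=\partial_1(\hat q_0-q_0)/q_1$, and set $\phi=N=0$ at the atom. Put

$$d=\hat c-c,\qquad \gamma(t,v)=\int_0^vd(t,u)\,du,\qquad R=\gamma+N,\qquad\rho(t)=\sup_v|R(t,v)|.$$

We have $\rho(1)\le C\eta$, and we show that $\rho\le C(\eta+\varepsilon^2)$ everywhere.

If $E\subset\Delta$ is convex and $A$ has supremum and Lipschitz constant at most $C$ on $E$, then

$$\Big|\iint_EA\,\phi\,dt\,du\Big|\le C'\eta. \tag{10}$$

Indeed, for fixed $u$ the section of $E$ is an interval. One integrates by parts in $t$ on that interval, using that $A/q_1$ is Lipschitz.

Subtracting the two versions of (3) gives $d+\phi=-(\hat J-J)/q_1+O(\eta)$. Hence

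$$R(x,v)=-\int_0^v\frac{(\hat J-J)(x,u)}{q_1(x,u)}\,du+O(\eta). \tag{11}$$

The integrand of $J$ is a smooth function of six numbers. Four are the values of $q_1$, $\partial_2q_1$, $c$ and $\log B$ at $(t,u+t-x)$. The other two are the values of $c$ and $\log B$ at $(t,u)$. Each changes by $O(\varepsilon)$ when we pass to $\hat J$. By Taylor's formula at the true values, the integral in (11) equals $O(\varepsilon^2)$ plus six terms of the form

$$I(f)=\int_0^v\int_{(x,1]}A(t,u)\,f\big(t,u+a(t)\big)\,\nu(dt)\,du .$$

Here $a(t)=0$ or $a(t)=t-x$. The weight $A$ depends only on the true model and is bounded and Lipschitz, uniformly in $(x,v)$. The function $f$ is one of

$$\hat q_1-q_1,\qquad \partial_2(\hat q_1-q_1),\qquad d=\partial_2R-\phi,\qquad\gamma=R-N .$$

A direct bound and an integration by parts in $u$ give

$$|I(f)|+|I(\partial_2f)|\le C\int_{(x,1]}\sup_u|f(t,u)|\,\nu(dt).$$

We apply this to $f=\hat q_1-q_1$ and to $f=R$. It remains to treat $I(\phi)$ and $I(N)$, to which the atom does not contribute.

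* In $I(\phi)$, substitute $u'=u+a(t)$. The domain becomes a parallelogram and the weight remains Lipschitz. So $I(\phi)=O(\eta)$ by (10).
* In $I(N)$, fix $u$. The inner integral is that of $A(t,u)\phi(t,u')$ over the convex set $\{x<t<1,\ 0\le u'\le u+a(t)\}$. It is again $O(\eta)$ by (10).

Altogether $\rho(x)\le C(\eta+\varepsilon^2)+C\int_x^1\rho(t)\,dt$. Gronwall's inequality yields $\gamma=-N+O(\eta+\varepsilon^2)$ uniformly.

*Step 3: The hazard.* By (2) and $\|\gamma\|\le C\varepsilon$,

$$\hat p(l,t)=p(l,t)\{1-N(t,t-l)\}+O(\eta+\varepsilon^2).$$

By (10), $\int_t^1p(l,s)N(s,s-l)\,ds=O(\eta)$. The denominator of $\lambda$ in (2) therefore changes only by $O(\eta+\varepsilon^2)$. It is at least $p(l,1)\ge1/M$, and (5) follows. □

*Proof of Corollary 3.* For small $\varepsilon$, Lemma 2 gives $\hat c>0$. Define $\hat B$ from $\hat c$, and $\hat p$ by (2). Then $\hat p$ is continuous, bounded and bounded away from zero, with a bounded continuous derivative in $l$.

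By construction, (1) applied to $(\hat p,\hat c)$ returns $\hat q_1$. Let $q_0^\circ$ be the dropout subdensity that it returns. Both $q_0^\circ$ and $\hat q_0$ satisfy (3) and (4) with the same $\hat q_1$ and $\hat c$. They thus have the same derivative in $x$ and the same limit at $x=1$, so they are equal.

The map (1) preserves total mass, so $\hat p$ is a probability density. The stated properties of $\hat p$ and $\hat c$ imply (A1), (A2) and (A3)(a). Uniqueness is Theorem 1. □

## C Proof of Theorem 4

We bound $\eta$, $\varepsilon$ and $N$ for the estimates (6) and apply Lemma 2.

*Bias.* The functions $q_0$, $\partial_1q_0$, $q_1$ and $\partial_2q_1$ have bounded $C^\beta$-norms. To see this, use (B1), (1) and the formulas

$$\partial_2q_1(t,u)=-\{\partial_lp(t-u,t)+p(t-u,t)c(t,u)\}B(t,u),$$

$$\partial_1q_0(x,u)=-(q_1c)(x,u)+\int_{(x,1]}\partial_lp(x-u,t)\,(cB)(t,u)\,\nu(dt),$$

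after rescaling each range of integration to $[0,1]$.

For $q=q_0$ or $q=q_1$ on $\Delta$, convexity of $\Delta$ gives

$$E\hat q(z)=(\mathcal Kq)(z):=\int K(z,y)\,q\big(z+h(y-z)\big)\,dy .$$

Every polynomial $Q$ of degree at most $r$ satisfies $\int K(z,y)Q(y)\,dy=Q(z)$. Taylor's formula therefore gives $\mathcal Kf=f+O(h^\beta)$ for $f\in C^\beta$.

Let $\partial$ be $\partial_1$ for $q_0$ and $\partial_2$ for $q_1$, acting on $z$. Then

$$\partial E\hat q(z)=(1-h)(\mathcal K\partial q)(z)+\int\partial K(z,y)\,q\big(z+h(y-z)\big)\,dy .$$

Since $\int\partial K(z,y)Q(y)\,dy=\partial Q(z)$, the last integral is $h\,\partial q(z)+O(h^\beta)$. For $\beta=1$ this holds because both the integral and $h\,\partial q(z)$ are $O(h)$. Thus $\partial E\hat q=\partial q+O(h^\beta)$. The atom is treated in the same way. All biases in $\eta$, $\varepsilon$ and $N$ are therefore $O(h^\beta)$.

*Fluctuation.* The kernel $K_h(z,z')$ vanishes unless both coordinates of $z'-z$ are at most $h$ in absolute value. Its derivatives of order $j\in\{0,1\}$ in $z$ are bounded by $Ch^{-2-j}$. The corresponding summands in (6) have second moments at most $Ch^{-2-2j}$. Those at the atom obey smaller bounds.

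Further, $N(t,v)-EN(t,v)$ is the centered mean of $n$ independent copies of

$$\xi=(1-\delta)\int_0^v\frac{\partial_1K_h\big((t,u),(X,U)\big)}{q_1(t,u)}\,du .$$

Only $|u-U|\le h$ contributes to this integral. Hence $|\xi|\le Ch^{-2}\mathbb 1_{\{|X-t|\le h\}}$ and $E\xi^2\le Ch^{-3}$.

We use Bernstein's inequality. A mean of $n$ i.i.d. variables, bounded by $b$ and with second moment at most $V$, deviates from its expectation by more than $\sqrt{2Vy/n}+by/n$ with probability at most $2e^{-y}$.

For $h\ge(\log n/n)^{1/5}$, all summands are Lipschitz in the evaluation point and in $h$, with constant at most $Cn$. Apply the inequality with $y=10\log n$ on a grid of mesh $n^{-2}$, which has $O(n^6)$ points. For large $n$, with probability at least $1-n^{-2}$ and for all such $h\le1/2$,

$$\eta\le C\Big(h^\beta+\sqrt{\tfrac{\log n}{nh^2}}\Big),\qquad \|N\|\le C\Big(h^\beta+\sqrt{\tfrac{\log n}{nh^3}}\Big),\qquad \varepsilon\le C\Big(h^\beta+\sqrt{\tfrac{\log n}{nh^4}}\Big). \tag{12}$$

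*Part (i).* Since $nh^5\ge\log n$, (12) gives $\varepsilon\le C\sqrt h$. So Lemma 2 applies if $h_0$ is small. For the same reason,

$$\frac{\log n}{nh^4}=\sqrt{\frac{\log n}{nh^3}}\sqrt{\frac{\log n}{nh^5}}\le\sqrt{\frac{\log n}{nh^3}} .$$

The uniform bound now follows from (5) and (12). The almost sure statement follows from the Borel–Cantelli lemma.

*Part (ii).* The conditions on $h$ and (12) imply that $\sqrt{nh^3}\,(\eta+\varepsilon^2+\|EN\|)\to0$ in probability. By (5), it suffices to treat the centered mean of the $\xi_i$ with $v=t-l$.

Write $X=t+h(y_1-t)$, and substitute $y_2=u+(U-u)/h$ in $\xi$. For a dropout with fixed $y_1$ and $0<U<v$,

$$h^2\xi\longrightarrow-\frac1{q_1(t,U)}\int\partial_{y_1}K\big((t,U),y\big)\,dy_2 .$$

For $U>v$ the limit is zero. Since $dX=h\,dy_1$ and $y_1$ ranges over a bounded set, dominated convergence gives

$$h^3E\xi^2\longrightarrow\int_0^v\kappa(t,u)\frac{q_0(t,u)}{q_1(t,u)^2}\,du .$$

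Also $h^3(E\xi)^2=O(h)$. The normalized summands $\sqrt{h^3/n}\,\xi_i$ are bounded by $C(nh)^{-1/2}\to0$. Lindeberg's theorem completes the proof. □

## D Proof of Theorem 5

Take $p_0=1$ for $t<1$, $p_0(l,1)=1/2$, and $B_0(t,u)=1-u/2$. Both observed subdensities of this model are at least $1/4$.

Let $h=(\log n/n)^{1/(2\beta+3)}$ and $\tau=ah^\beta$ with $0<a\le1$, so that $\tau\le h$. Choose a smooth $\psi$ supported in $[-1/2,1/2]$ with $\psi(0)=1$ and $\int\psi=0$. Take points $t_1,\dots,t_m$ in $[1/4,3/4]$ with spacing $h$ and $m\ge1/(2h)$. Define

$$\theta_j(t)=\tau\psi\Big(\frac{t-t_j}h\Big),\qquad B_j(t,u)=1-\frac u2\{1+\theta_j(t)\},\qquad p_j(l,t)=\alpha_j\,p_0(l,t)\frac{B_0(t,t-l)}{B_j(t,t-l)},$$

where $\alpha_j$ normalizes $p_j$. Uniformly,

$$\frac{B_0(t,u)}{B_j(t,u)}=1+\frac u{2-u}\,\theta_j(t)+O\big(\theta_j(t)^2\big). \tag{13}$$

The integral of $\theta_j$ against a Lipschitz function is $O(\tau h^2)$, and $\int\theta_j^2=O(\tau^2h)=O(\tau h^2)$. Hence $\alpha_j=1+O(\tau h^2)$.

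The functions $p_j$, $\partial_lp_j$ and $c_j=(1+\theta_j)/(2B_j)$ are smooth functions of their arguments and of $\theta_j(t)$. The $C^\beta$-norm of $\theta_j$ is bounded. For large $n$, all these models therefore lie in $\mathcal M(\beta,M_0)$ for some $M_0=M_0(\beta)$.

*Distance between the observed laws.* By (1), the event subdensity of model $j$ is $\alpha_j$ times that of model 0. Since $c_jB_j=(1+\theta_j)/2$, (13) shows that the dropout subdensities differ by

$$\int_x^1\frac{\theta_j(t)}{2-t+l}\,dt+O(\tau h^2),\qquad l=x-u .$$

This is $O(\tau h)$ for $|x-t_j|\le h/2$, and $O(\tau h^2)$ elsewhere. The $\chi^2$-divergence for one observation is thus at most $C\tau^2h^3$. The Kullback–Leibler divergence of the sample from its law under model 0 is at most

$$Cn\tau^2h^3=Ca^2\log n ,$$

where $C$ does not depend on $a$.

*Distance between the hazards.* By (2) and (13),

$$\lambda_j(0,t)=\frac1{3/2-t}\Big\{1+\frac t{2-t}\,\theta_j(t)+O(\tau h)\Big\}.$$

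For $i\ne j$ we have $\theta_j(t_j)=\tau$ and $\theta_i(t_j)=0$. Hence $|\lambda_j(0,t_j)-\lambda_i(0,t_j)|\ge\tau/12$ for large $n$.

*Conclusion.* We use Fano's inequality in the following form (see Tsybakov 2009, Chapter 2). Suppose that $m$ parameters have mutual distances at least $2s$, and that their sample laws have divergence at most $V$ from a common law. Then every estimator has, under one of them, error at least $s$ with probability at least $1-(V+\log2)/\log m$.

Here $V=Ca^2\log n$, and $\log m\ge(\log n)/(2\beta+4)$ for large $n$. For small $a$, the probability is therefore eventually at least $1/2$. This proves the theorem with $a_0=a/24$. □
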